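# Identity Lost: The Three Phases of Minimum-Norm Convolutional Networks Fitted to One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, a convolutional network trained to reproduce one image learns the identity when it is shallow, a constant when it is deep, and neither in between. We prove this three-phase picture for minimum-norm ReLU networks with $k\times k$ filters, biases and zero padding, fitted to one random binary $n\times n$ image. The identity is learned up to depth $\Theta(\log^2 n)$ and lost beyond it. The constant appears at a depth $L_c=\Theta(n/k)$, and the whole change takes only $O(\log n)$ layers. These statements hold for every global minimizer, with all layers optimized and no kernel approximation. Behind the first threshold is a square-root law: carrying an image through $L$ layers requires squared norm $L/k^2+\Theta(\sqrt L)$. The lower bound is a rate–distortion inequality for arbitrary convolutional networks. The upper bound is attained by a network that stores blocks of pixels in the heights of isolated bumps. As a result, minimum-norm learning of the identity at depth $L$ takes $\exp(\Theta(\sqrt L))$ training pixels.

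## 1 Introduction

An overparameterized network can fit its training data in many ways. How does its architecture decide among them? Zhang et al. (2020) reduced this question to a small experiment. They trained convolutional networks (CNNs) to map a single image to itself and then presented other images. Shallow CNNs copied the new input. Deep CNNs returned the training image, which they assembled inward from the padded boundary. CNNs of intermediate depth agreed with neither function. Smaller images and larger filters favored the constant, while additional channels changed little.

The theory in that paper concerns one linear layer. It leaves open why depth produces three regimes and where their boundaries lie. Expressivity gives no answer, because every one of these networks can represent the identity exactly.

We answer both questions for a standard model of inductive bias in feature-learning networks: the interpolant of least parameter norm. The outcome for an $n\times n$ training image is as follows.

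| Depth | Similarity to the identity | Similarity to the constant |
|---|---|---|
| $L\le c\log^2 n$ | $\to1$ | $\to0$ |
| $\log^2 n\ll L<L_c$, where $L_c=\Theta(n/k)$ | $\to0$ | $\to0$ |
| $L\ge L_c+C\log n$ | $\to0$ | $\to1$ |

The phases come from a competition between three ways of fitting the example. The cheapest layer that preserves the size of a signal is the averaging filter. Its squared norm is $1/k^2$, and it blurs. Protecting an entire image against $L$ rounds of blurring costs an additional $\Theta(\sqrt L)$. Memorizing the local patches of the training image costs an additional $O(\log n)$, whatever the depth. Finally, a network can ignore its input and build the output from the boundary, in which case it pays for only $O(n/k)$ layers.

Our results concern global minimizers of the norm and are asymptotic in $n$. We do not prove that unregularized gradient descent, which was used in the experiments, finds these minimizers.

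## 2 Related work

Radhakrishnan et al. (2019) show that linear autoencoders with $3\times3$ filters need at least $n-1$ layers to memorize arbitrary images, and give experimental evidence that depth suffices. Our lower bound on $L_c$ is the same receptive-field argument. In the kernel limit, Jiang and Pehlevan (2020) study memorization in fully connected sigmoid networks, and Nichani et al. (2020) analyze the effect of depth on linear CNNs. Kayhan and van Gemert (2020) document that padding reveals absolute position.

The bias induced by the parameter norm in linear CNNs was studied by Gunasekar et al. (2018) and Dai et al. (2021). For fully connected ReLU networks, Timor et al. (2023) and Jacot (2023) show that large depth favors interpolation through a scalar bottleneck. We take from Jacot the idea that such an interpolant competes with the true function. Closest to our setting, Wen and Jacot (2024) bound the infinite-depth representation cost of ReLU CNNs with cyclic, full-size filters on a fixed grid. Their lower bounds use the Jacobian of the represented function. These works do not determine the test error of the minimizer or the depths at which it changes.

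Our generalization bound adapts the peeling arguments of Golowich et al. (2018) and Galanti et al. (2023) to unrestricted biases. Other borrowed tools are credited where they are used.

## 3 Results

Fix an odd filter size $k=2r+1\ge3$, and write $K=k^2$, $U=\{-r,\dots,r\}^2$ and $G=\{1,\dots,n\}^2$. A CNN of depth $L$ computes $h_0=x$ and

$$h_\ell(p)=\mathrm{ReLU}\Big(\sum_{u\in U}W_{\ell,u}\,h_{\ell-1}(p+u)+b_\ell\Big),\qquad p\in G,$$

with every $h_\ell$ equal to zero outside $G$. The last layer omits the ReLU and gives $f(x)=h_L$. Input and output have one channel. The hidden layers have any fixed number of channels that is at least $n^2$. The squared norm $\|\theta\|^2=\sum_\ell(\|W_\ell\|^2+|b_\ell|^2)$ is the sum of the squares of all parameters.

The training image $\hat x$ is uniform on $\{0,1\}^G$. A *minimizer* is a network of least norm among those of depth $L$ with $f(\hat x)=\hat x$. Minimizers exist, since the identity network is feasible. As $\lambda\to0$, every limit point of global optima of the weight-decay objective $\|f(\hat x)-\hat x\|^2+\lambda\|\theta\|^2$ is a minimizer.

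Like Zhang et al., we test on images with random pixels and compare the output with two reference functions. Let $[v]$ denote $v$ clipped to $[0,1]$. For a binary image $z$, put

$$\mathrm{sim}(y,z)=\frac1{n^2}\sum_{p\in G}(2[y_p]-1)(2z_p-1)=1-\frac2{n^2}\sum_{p\in G}\big|[y_p]-z_p\big|.$$

With $x$ a fresh uniform binary image, define

$$\rho_{\rm id}(f)=\mathbb E_x\,\mathrm{sim}(f(x),x),\qquad \rho_{\rm const}(f)=\mathbb E_x\,\mathrm{sim}(f(x),\hat x).$$

Throughout, $c$ and $C$ denote positive constants that depend only on $k$.

### 3.1 The three phases

The main result covers all depths at once (proof in Appendix C).

**Theorem 1.** *With probability $1-o(1)$ over $\hat x$ as $n\to\infty$, there is an integer $L_c$ with*

$$(1-o(1))\frac n{k-1}\le L_c\le(48+o(1))\frac n{k-1}$$

*such that every minimizer $f$, of every depth $L$, satisfies the following.*

*(a)* $\rho_{\rm id}(f)\ge1-n^{-1}\exp\big(C\sqrt L+C(\log n)^{2/3}\big)$.

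*(b)* $|\rho_{\rm id}(f)|\le C\log n/\sqrt L$.

*(c) If $L<L_c$, then* $|\rho_{\rm const}(f)|\le C(\log n/n)^{1/4}$.

*(d) If $L\ge L_c$, then for every $x\in\mathbb R^G$,*

$$\|f(x)-\hat x\|_\infty\le n^Ce^{-(L-L_c)/2}\,\|x-\hat x\|_\infty .$$

Parts (a) and (b) locate the loss of the identity at depth $\Theta(\log^2n)$. At that depth a receptive field covers a vanishing fraction of the image. Parts (c) and (d) show that the constant arrives much later, and abruptly. The similarity to it is $o(1)$ at depth $L_c-1$, and $O(\log n)$ layers later the network maps every input in $[0,1]^G$ to within $1/n$ of $\hat x$.

### 3.2 The cost of transmitting an image

Two quantities organize the proof. With $s_\ell=K\|W_\ell\|^2$, the *gain* and the *excess* of a network are

$$g=\prod_{\ell=1}^L\sqrt{s_\ell},\qquad \mathcal E=K\|\theta\|^2-L .$$

Since $s\le e^{s-1}$, they satisfy

$$g\le e^{\mathcal E/2}.\tag{1}$$

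A stack of averaging filters has gain $1$ and excess $0$. The usual identity network has excess $(K-1)L$. The gain limits how much of its input any CNN can reproduce (proof in Appendix D).

**Theorem 2.** *For all $n$ and $L$, every CNN, with arbitrary biases and numbers of channels, satisfies*

$$|\rho_{\rm id}(f)|\le \frac{C\log\big((2+g)L\big)}{\sqrt L}.$$

For large $L$, a network with $\rho_{\rm id}\ge1/2$ therefore has excess at least $c\sqrt L$. The reason is that a normalized layer preserves nearly all the energy in only a few directions. An observer who takes weak, noisy measurements in those directions can follow the activations through the network while learning little about the input. The only property of the ReLU that the argument uses is that it is 1-Lipschitz.

### 3.3 Three ways to fit one example

Let $\mathcal E_L^*$ be the excess of a minimizer of depth $L$. Each phase has its own construction (proof in Appendix E).

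**Theorem 3.** *With probability $1-o(1)$ over $\hat x$, the following bounds hold.*

*(i) Transmission: $\mathcal E_L^*\le C\sqrt L+C(\log n)^{2/3}$ for all $L\le\log^2n$.*

*(ii) Local lookup: $\mathcal E_L^*\le C\log n$ for all $L$.*

*(iii) Growth from the boundary: $\mathcal E_L^*\le 24n/r+C\log n-L$ for all $L\ge3n/r$.*

*For large $n$, part (iii) holds for every $\hat x\in[0,1]^G$.*

The network in (i) trades bandwidth for precision, in the manner of Shannon (1949). It packs each block of about $R^2$ pixels into the height of one bump, at cost $O(R^2)$. Small negative biases keep neighboring bumps from touching as they spread. Every $O(R^2)$ layers, one layer of constant cost sharpens them again. The resulting cost $O(R^2+L/R^2)$ is smallest at $R\approx L^{1/4}$.

Theorem 3 bounds the norm of a minimizer without describing its weights. The next bound turns a small norm into generalization (proof in Appendix F).

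**Theorem 4.** *Let $n$ be large, $L\le\sqrt n$ and $\bar g\ge1$. With probability at least $1-1/n$, every CNN of depth $L$ and gain at most $\bar g$ with $f(\hat x)=\hat x$ satisfies*

$$1-\rho_{\rm id}(f)\le C\,\bar g\,L^{3/2}\sqrt{\log n}\,/\,n .$$

Together, Theorems 2–4 give the square-root law. For large $n$ and $(\log n)^{4/3}\le L\le c\log^2n$, the least squared norm of a CNN with $\rho_{\rm id}\ge1/2$ is $L/k^2+\Theta(\sqrt L)$. Comparison with the usual identity network would establish generalization only up to depth $c\log n$.

### 3.4 Varying other factors

**Image size.** For a given large depth, minimizers learn the identity when $n\ge e^{C\sqrt L}$ and fail to do so when $n\le e^{c\sqrt L}$. Smaller images also reach the constant phase sooner, as in the experiments.

**Filter size.** The constants $1$ and $48$ in Theorem 1 do not depend on $k$. Hence $L_c$ scales inversely with the filter size, which agrees with the reported effect of large filters.

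**Channels.** None of the bounds depends on the number of channels once it is at least $n^2$.

**Other training images.** By (1) and Theorem 3(iii), minimizers fitted to any image in $[0,1]^G$ approach the constant function exponentially fast beyond depth $48n/(k-1)+C\log n$. This includes a handwritten digit.

## 4 Conclusions

Norm minimization alone produces the progression from the identity, through an intermediate regime, to the constant function. The identity is lost at depth $\Theta(\log^2n)$, when transmitting an image becomes more expensive than memorizing its patches. The constant appears at depth $\Theta(n/k)$, when keeping the input connected becomes more expensive than building the output from the boundary.

Several questions remain. We do not know whether the first transition has a sharp constant. We show that the middle phase agrees with neither reference function, but not that it produces the edge detectors seen in experiments. Our constructions use biases, and networks without them may have different thresholds. Finally, it is open which thresholds govern gradient descent from a given initialization.

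## A Conventions and basic estimates

Logarithms are natural, and $n$ is large except in Appendix D. We write $|\cdot|$ for the Euclidean norm. Distances between pixels and radii of windows are measured in $\ell_\infty$ unless stated otherwise. The excess of a group of layers is $K$ times its squared norm minus its number of layers, so excess is additive.

Let $A$ be the averaging operator on $\mathbb Z^2$, $(Az)(p)=K^{-1}\sum_{u\in U}z(p+u)$, and let $g_\ell=\prod_{j\le\ell}\sqrt{s_j}$. By Cauchy–Schwarz,

$$\Big|\sum_{u\in U}W_{\ell,u}z(p+u)\Big|^2\le s_\ell\,(A|z|^2)(p).\tag{2}$$

The ReLU is 1-Lipschitz, so $|h_\ell(x)(p)-h_\ell(x')(p)|\le g_\ell\|x-x'\|_\infty$. In particular,

$$\|f(x)-f(x')\|_\infty\le g\,\|x-x'\|_\infty.\tag{3}$$

Put $a=\lceil3\sqrt{\log n}\rceil$. The *signature* of $p\in G$ is the window of radius $a$ around $p$ in the two-channel image $(\mathbf 1_G,\hat x)$, extended by zero. It has $O(\log n)$ bits. Call $\hat x$ *typical* if all signatures are distinct and $|\sum_p(2\hat x_p-1)|\le n^{3/2}$.

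For $p\ne q$, equality of signatures requires at least $(a+1)^2$ equations $\hat x_{p+u}=\hat x_{q+u}$ between pixels of $G$. These equations form disjoint paths, so they are independent. Their joint probability is at most $2^{-9\log n}\le n^{-6}$. A union bound and Chebyshev's inequality show that $\hat x$ is typical with probability $1-O(1/n)$.

## B Representation of local rules using deep networks

A *block* is a sequence of convolutional layers, each followed by a ReLU. Its *size* is $\sum_\ell(1+j_\ell)$, where $j_\ell\ge0$ is the least integer with $\|W_\ell\|^2+|b_\ell|^2\le4^{j_\ell}$. Sizes add under composition. All blocks that we use have at most $n^2$ channels, and unused channels are set to zero.

### B.1 From size to excess

*A block with one output channel and size less than $S$ can be computed by exactly $S$ layers, each of squared norm at most $4$. The last ReLU may be omitted.*

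Multiply $W_\ell$ by $2^{-j_\ell}$ and $b_\ell$ by $2^{-(j_1+\dots+j_\ell)}$. By homogeneity this multiplies the output by $2^{-\sum j_\ell}$. Append $\sum j_\ell$ layers that double the output, followed by identity layers. The last layer is an identity acting on a nonnegative signal, so it needs no ReLU.

### B.2 Windows and Boolean gates

Let $z$ be a nonnegative image with $d$ channels. In $D$ layers we can *gather* at each pixel $p$ all values $z(p+v)$ with $\|v\|_\infty\le D$. The channel for offset $v$ copies the preceding layer's channel for $v-e$ from the pixel $p+e$, where $e=\operatorname{sign}(v)$ coordinatewise. If $p+e\notin G$, then $p+v\notin G$, so the padding supplies the correct value. The size is $O(D\log(d(D+2)))$.

The AND of bits $z_1,\dots,z_m$ is $(\sum z_i-m+1)_+$, and the negation of $z$ is $(1-z)_+$. Hence a Boolean circuit of constant depth, unbounded fan-in and polylogarithmic size in $n$, applied at each pixel, is a block of size $O(\log\log n)$.

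### B.3 Lookup tables

For any $M$ distinct points $z_i\in\mathbb R^d$ there is $\alpha\in[0,1]^d$ with

$$|\alpha\cdot(z_i-z_j)|\ge\|z_i-z_j\|_\infty/M^2\quad\text{for all }i,j.\tag{4}$$

Indeed, a uniformly random $\alpha$ fails for a given pair with probability at most $2/M^2$.

*Let $z$ be an image with at most four channels and entries in $[0,3]$, whose windows of radius $D$ take at most $M$ values. Let $y\in[0,3]^G$ and $0<\delta\le1$. Suppose that $y_p=y_q$ whenever the windows at $p$ and $q$ differ by less than $\delta$ in every entry. Then a block of size $O(D\log(D+2)+\log(2M/\delta))$ maps $z$ to $y$.*

Gather the windows and project them to a line using (4). The piecewise linear interpolant of the targets has slopes at most $3M^2/\delta$ in absolute value. Two layers compute it, with one hidden channel for each distinct window. Their norms are polynomial in $M$, $D+1$ and $1/\delta$.

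## C Proof of Theorem 1

Assume that $\hat x$ is typical. Appendix E proves Theorem 3 for every typical image. By (1) and Theorem 3(ii), all minimizers have $g\le n^C$.

**Part (a).** For $L\le\log^2n$, (1) and Theorem 3(i) give $g\le\bar g:=\exp(C\sqrt L+C(\log n)^{2/3})$. Apply Theorem 4 and take a union bound over these depths. For $L>\log^2n$, the claimed lower bound is below $-1$ once $C\ge1$.

**The critical depth.** Define $L_c$ as the least depth at which some minimizer has $g\le1/4$. By (1) and Theorem 3(iii),

$$L_c\le24n/r+C\log n .$$

Let $f_c$ be such a minimizer at depth $L_c$. By (3), $\|f_c(0)-\hat x\|_\infty\le1/4$. The image $f_c(0)$ is constant on the central square of side $n-2rL_c$, because receptive fields there do not meet the padding. The binary image $\hat x$ is therefore constant on that square. Since signatures are distinct, $n-2rL_c\le2a+1$. As $2r=k-1$, both bounds on $L_c$ follow.

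**Part (d).** Set $W_1=0$ in $f_c$, so that it outputs $f_c(0)$ on every input. Apply a ReLU to its output, and append the three layers $v\mapsto(3-4v)_+$, $v\mapsto(1-v)_+$ and $v\mapsto v$. The new network outputs $\hat x$ exactly, whatever its input, and it has $K\|\theta\|^2\le L_c+C\log n$. Prepending layers whose parameters are all zero gives

$$\mathcal E_L^*\le C\log n-(L-L_c)$$

for $L\ge L_c+3$. For $L_c\le L<L_c+3$ the same bound follows from Theorem 3(ii). Now apply (1) and (3) with $x'=\hat x$.

**Part (b).** For $L\le n^2$, use Theorem 2 and $g\le n^C$. For $L>n^2$, use (d) and the fact that a constant function has $\rho_{\rm id}=0$.

**Part (c).** Let $L<L_c\le Cn$, so that $g>1/4$. Then

$$\sum_\ell(s_\ell-1-\log s_\ell)\le\mathcal E-2\log g\le C\log n .$$

Each summand is at least $\frac12(\log s_\ell)_+^2$. By Cauchy–Schwarz, the product of $\sqrt{s_\ell}$ over any set of layers is at most $\exp(C\sqrt{n\log n})$.

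Extend $x$ to $\mathbb Z^2$ by independent uniform bits. Let $\bar h_\ell$ be the activations of the same network on $\mathbb Z^2$, without padding. By (2),

$$|\bar h_\ell(p)|\le g_\ell B,\qquad B=1+\sum_j|b_j|/g_j .$$

Comparison with the identity network gives $\|\theta\|^2\le L$, so $\sum_j|b_j|\le L$. Both $g$ and the ratios $g/g_j$ are products over sets of layers. Hence $gB\le\exp(C\sqrt{n\log n})$.

Put $e_\ell=|h_\ell-\bar h_\ell|^2/g_\ell^2$. Outside $G$ we have $e_\ell\le B^2$. Inside $G$ we have $e_0=0$, and (2) gives $e_\ell\le Ae_{\ell-1}$. By induction, $e_L(p)$ is at most $B^2$ times the probability that a random walk from $p$, with steps uniform on $U$, leaves $G$ within $L$ steps. If $p$ is at distance more than $w$ from the complement of $G$, the maximal Hoeffding inequality yields

$$|f(x)_p-\bar h_L(p)|^2\le4\exp\Big(C\sqrt{n\log n}-\frac{w^2}{2r^2L}\Big).$$

For $w=C'n^{3/4}(\log n)^{1/4}$ with $C'$ large, this is at most $n^{-2}$.

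By translation invariance, $\mu=\mathbb E\,(2[\bar h_L(p)]-1)$ does not depend on $p$. The excluded pixels form a fraction $O(w/n)$ of the image. Therefore

$$\rho_{\rm const}(f)=\frac\mu{n^2}\sum_p(2\hat x_p-1)+O(w/n).$$

The first term is at most $n^{-1/2}$ in absolute value, since $\hat x$ is typical. ∎

## D Proof of Theorem 2

**Lemma 1.** *Let $\mathsf W$ be the linear part of a zero-padded convolutional layer with any numbers of channels, normalized so that $K\|W\|^2=1$. Its singular values are at most $1$. For $0<\tau\le1/2$, at most $C\tau n^2$ of them have square greater than $1-\tau$.*

**Proof of Theorem 2.** If $g=0$, then $f$ is constant and $\rho_{\rm id}=0$. Otherwise put $\tau=2L^{-1}\log((2+g)L)$. If $\tau>1/2$, the theorem holds trivially with $C=4$, so assume $\tau\le1/2$.

We construct random observations $Y_1,\dots,Y_L$ and estimates $\tilde h_\ell$, each a function of $Y_1,\dots,Y_\ell$, such that

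$$\mathbb E\|h_\ell-\tilde h_\ell\|^2\le g_\ell^2(1-\tau)^\ell\,\frac{n^2}4,\qquad I(x;Y_\ell\mid Y_1,\dots,Y_{\ell-1})\le C\tau^2n^2 .\tag{5}$$

Here $I$ is mutual information, and the norm is taken over all pixels and channels. Each observation is a noisy measurement of the current estimation error, as in the scheme of Schalkwijk and Kailath (1966). Start with $\tilde h_0\equiv1/2$.

Let $v_i$ be an orthonormal basis of right singular vectors of the normalized layer $\ell$, with singular values $t_i$. Put

$$e_i=\langle v_i,h_{\ell-1}-\tilde h_{\ell-1}\rangle,\qquad d_i=\mathbb Ee_i^2 .$$

For each $i$ with $t_i^2>1-\tau$ and $d_i>0$, observe

$$Y_{\ell,i}=e_i+\sqrt{d_i(1-\tau)/\tau}\;Z_{\ell,i},$$

where the $Z_{\ell,i}$ are fresh independent standard Gaussians. Define $\tilde h_\ell$ by applying layer $\ell$ to $\tilde h_{\ell-1}+\tau\sum_iY_{\ell,i}v_i$.

In an observed direction, $\mathbb E(e_i-\tau Y_{\ell,i})^2=(1-\tau)d_i$ and $t_i\le1$. In every other direction, $t_i^2d_i\le(1-\tau)d_i$. The bias cancels and the ReLU is 1-Lipschitz, so

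$$\mathbb E\|h_\ell-\tilde h_\ell\|^2\le s_\ell(1-\tau)\sum_id_i .$$

This proves the first bound in (5).

Given $x$ and the earlier observations, $Y_\ell$ is a known vector plus Gaussian noise. Also $\mathbb EY_{\ell,i}^2=d_i/\tau$, and the Gaussian maximizes entropy for a given second moment. Each observed direction thus contributes at most $\frac12\log\frac1{1-\tau}\le\tau$ to the conditional mutual information. Lemma 1 gives the second bound in (5).

Let $Y=(Y_1,\dots,Y_L)$. The pixels are independent, so

$$\sum_pI(x_p;Y)\le I(x;Y)\le C\tau^2Ln^2 .$$

Pinsker's inequality gives $\mathbb E\,|\mathbb E(2x_p-1\mid Y)|\le\sqrt{2I(x_p;Y)}$. Since $\tilde h_L$ is a function of $Y$, it follows that $|\mathbb E\,\mathrm{sim}(\tilde h_L,x)|\le C\tau\sqrt L$. By (5), replacing $\tilde h_L$ with $f(x)$ changes this expectation by at most $g(1-\tau)^{L/2}\le1/L$. ∎

**Proof of Lemma 1.** The first claim follows by summing (2) over $p$. For the second we use the Fourier counting method of Li and Yau (1983). Integrals are taken with respect to the uniform probability measure on $[-\pi,\pi]^2$.

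For a real scalar filter $w$ on $U$, Cauchy–Schwarz gives

$$|\hat w(\omega)|^2\le|w|^2\max_\phi\sum_{u\in U}\cos^2(\omega\cdot u-\phi)=K|w|^2\mu(\omega),$$

where

$$\mu(\omega)=\tfrac12\big(1+|d_k(2\omega_1)\,d_k(2\omega_2)|\big),\qquad d_k(t)=\frac1k\sum_{j=-r}^re^{ijt}.$$

Summing over pairs of channels, the matrix symbol of the layer satisfies $\|\widehat W(\omega)\|_F^2\le\mu(\omega)\le1$. Since $|d_k(t)|\le1-c\operatorname{dist}(t,2\pi\mathbb Z)^2$, the set $\Omega=\{\mu>1-2\tau\}$ has measure at most $C\tau$.

Let $v_1,\dots,v_m$ be orthonormal multichannel images supported in $G$, with $\|\mathsf Wv_i\|^2>1-\tau$. Put $M(\omega)=\sum_i\hat v_i(\omega)\hat v_i(\omega)^*$ and $\nu(\omega)=\|M(\omega)\|_{\rm op}$. Parseval's identity gives $\int\nu\le\int\operatorname{tr}M=m$. Bessel's inequality, applied to a plane wave on $G$ with a unit channel vector, gives $\nu\le n^2$. Restricting a convolution to $G$ cannot increase its norm. Therefore

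$$m(1-\tau)\le\int\operatorname{tr}(\widehat WM\widehat W^*)\le\int\mu\nu\le(1-2\tau)m+2\tau n^2|\Omega| .$$

It follows that $m\le2n^2|\Omega|\le C\tau n^2$. ∎

## E Proof of Theorem 3

**Lemma 2 (markers).** *Let $\hat x$ be typical, and let $D=O(\sqrt{\log n})$ be a power of two. A block of size $O((\log n)^{0.6})$ maps $\hat x$ to $(\mathbf 1_{\mathcal M},\hat x)$ for a set $\mathcal M\subset G$ with three properties. Its points are at mutual distance at least $D$. They are at distance more than $D$ from the complement of $G$. Every pixel of $G$ is within distance $3D$ of one of them.*

**Lemma 3 (bumps).** *Let $R\ge R_0(k)$ and $J\ge1$ be integers. Put $\sigma^2=r(r+1)/3$, $T=\lceil2R^2/\sigma^2\rceil$ and $\eta=10^{-4J}$. There is a single-channel block on $\mathbb Z^2$ with $J(T+1)$ layers, negative biases and excess at most $CJ$ that behaves as follows on the inputs $t\,\mathbf 1_{\{|p|\le R\}}$, $1\le t\le1+\eta$.*

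1. *All activations vanish outside $[-1000R,1000R]^2$.*
2. *The output $\varphi_t$ is even, takes values in $[0,2]$, and vanishes for $|p|>R$.*
3. *$\varphi_t(0)\ge1/2$, and $\varphi_{t'}(0)-\varphi_t(0)\ge(t'-t)/4$ for $t'\ge t$.*

**Lemma 4 (position survives blurring).** *Let $P(i,j)=k^{-1}\mathbf 1\{|i-j|\le r\}$ for $1\le i,j\le n$. Put $\zeta_t=P^t\mathbf 1$ and $\chi_t=P^t\iota$, where $\iota(i)=i/n$. For $t\le n^{3/2}$ and $i<j$,*

$$\zeta_t(i)\chi_t(j)-\zeta_t(j)\chi_t(i)\ge n^{-C}.$$

*For these $t$, also $\zeta_t\ge n^{-C}$, and $\zeta_t(i)$ is a nonincreasing function of $|i-(n+1)/2|$.*

**Proof of Theorem 3(i).** Let $\hat x$ be typical. If $L\le(\log n)^{2/3}$, use the identity network. Otherwise let $R=\lceil L^{1/4}\rceil$, and choose a power of two $D\in[10^4R,\,2\cdot10^4R)$. Take $\mathcal M$ from Lemma 2. Take $T$ and $\eta$ from Lemma 3, for an integer $1\le J\le L/T$ to be chosen below.

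*Encoder.* Enumerate the offsets of $\ell_\infty$ norm at most $3D$ as $u_1,\dots,u_H$. Give each marker $m\in\mathcal M$ the height

$$t_m=1+\eta\sum_{j=1}^H2^{-j}\hat x_{m+u_j}.$$

The encoder outputs $\sum_mt_m\mathbf 1_{\{|p-m|\le R\}}$. After Lemma 2, this requires two gathering steps, AND gates and linear combinations with coefficients at most $1$. Its size is $O((\log n)^{0.6}+D\log D)$.

*Middle layers.* Apply the block of Lemma 3. The bumps remain far from each other and from the boundary, so no filter meets two of them. Since the biases are negative, the activations are zero elsewhere. The output is exactly

$$z=\sum_{m\in\mathcal M}\varphi_{t_m}(\cdot-m).$$

*Decoder.* Put $\delta=\eta2^{-H}/4$. Suppose that the windows of $z$ of radius $4D$ at $p$ and $q$ differ by less than $\delta$ in every entry. We claim that $\hat x_p=\hat x_q$.

Choose a marker $m$ within distance $3D$ of $p$, and put $m^*=m+q-p$. Since $z(m)\ge1/2$, we have $z(m^*)>0$. Hence some marker $m'$ satisfies $|m'-m^*|\le R$. The windows of radius $2R$ around $m$ and $m^*$ each contain one whole bump and meet no other. Bumps are even, so

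$$\sum_{\|u\|_\infty\le2R}u\,z(m+u)=0,\qquad\sum_{\|u\|_\infty\le2R}u\,z(m^*+u)=(m'-m^*)\sum_v\varphi_{t_{m'}}(v).$$

The left sides differ by at most $2R(4R+1)^2\delta<1/2$ in each coordinate, and the last sum is at least $1/2$. Thus $m'=m^*$. Comparing the values at the two centers gives $|t_m-t_{m'}|<4\delta=\eta2^{-H}$. The two markers therefore encode the same bits. Since $p-m=q-m'$, the claim follows.

A window of radius $4D$ is determined by the relative positions and heights of at most $121$ markers. It thus takes at most $2^{O(R^2)}$ values. By B.3, a block of size $O(R^2+J)$ maps $z$ to $\hat x$.

*Accounting.* For every $J\le L/T$, the encoder and decoder have size less than $S=\lceil C(\sqrt L+(\log n)^{0.6})\rceil$. Take $J=\lfloor(L-2S)/(T+1)\rfloor$, which is positive because $S+T=o(L)$. By B.1, implement the encoder with $S$ layers and the decoder with the remaining layers, whose number is between $S$ and $S+T$. The total excess is

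$$O(S+J+T)=O\big(\sqrt L+(\log n)^{0.6}\big).\qquad∎$$

**Proof of Theorem 3(ii).** Let $\hat x$ be typical, and fix $t\le n^{3/2}$. Write $\zeta=\zeta_t$ and $\chi=\chi_t$, and put

$$\xi_p=\big(\zeta(p_1)\zeta(p_2),\ \chi(p_1)\zeta(p_2),\ \zeta(p_1)\chi(p_2)\big)\in[0,1]^3 .$$

If $p\ne q$, Lemma 4 shows that the matrix with rows $\xi_p,\xi_q$ has a $2\times2$ minor of absolute value at least $n^{-C}$. Every such minor is at most $2\|\xi_p-\xi_q\|_\infty$ in absolute value. By (4), there is $\alpha\in[0,1]^3$ for which the $n^2$ numbers $\alpha\cdot\xi_p$ are $n^{-C}$-separated.

The network has three parts. The first creates the channel $\mathbf 1_G$ from a bias and looks up the signature of each pixel. It outputs the ramp

$$y_p=\alpha_0+\alpha_1p_1/n+\alpha_2p_2/n .$$

The second consists of $t$ averaging layers. These have excess zero and map $y$ to the image $p\mapsto\alpha\cdot\xi_p$. The third looks up $\hat x_p$ from this number.

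By B.3, the first and third parts have size less than $S=\lceil C\log n\rceil$, uniformly in $t$. For $2S\le L\le n^{3/2}$, take $t=L-2S$ and apply B.1. For smaller $L$ use the identity network, and for larger $L$ use part (iii). ∎

**Proof of Theorem 3(iii).** We use $T=\lceil2n/r\rceil$ layers with four channels, all with bias $1/n$. The first layer has zero weights. In later layers, each channel averages its own previous values over one of the four sets $\{u\in U:\pm u_i>0\}$, $i=1,2$. Such a layer has $K\|W\|^2=4k/r\le12$. These $T$ layers therefore contribute at most $24n/r+O(1)$ to $K\|\theta\|^2$.

Let $Z_t$ be a sum of $t$ independent variables uniform on $\{1,\dots,r\}$. The channel that averages over $u_1<0$ ends with the value

$$z(p)=\frac1n\sum_{t=0}^{T-1}\Pr(Z_t<p_1)\,\zeta_t(p_2)\in[0,3].$$

Let $p\ne q$. By symmetry assume $p_1<q_1$. If $q_2$ is at least as close to $(n+1)/2$ as $p_2$ is, Lemma 4 gives

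$$z(q)-z(p)\ge n^{-C}\sum_{t<T}\Pr(Z_t=p_1).$$

The walk $Z$ hits $p_1$ with probability at least $1/r$: it must visit $[p_1-r,p_1-1]$, and from there one step can reach $p_1$. It hits $p_1$ at time $T$ or later with probability at most $\Pr(Z_{T-1}<n)$. This is $o(1)$, because $\mathbb EZ_{T-1}=(1+1/r)n+O(1)$. Thus $z(q)-z(p)\ge n^{-C}$. If instead $p_2$ is closer to the center, the mirrored channel gives the same separation.

The four channels therefore separate all pixels by $n^{-C}$. By B.3 and B.1, another $O(\log n)$ layers of bounded norm produce any prescribed $\hat x\in[0,1]^G$. The network ignores its input and has at most $3n/r$ layers. Prepend zero layers to reach depth $L$. ∎

**Proof of Lemma 2.** We thin the pixels one scale at a time, as in Kuhn et al. (2005). At each scale we use the color reduction of Cole and Vishkin (1986) and Goldberg et al. (1988).

Let $\mathcal M_0$ be the set of pixels at distance more than $D$ from the complement of $G$. Its indicator is the AND of a window of $\mathbf 1_G$. For $1\le j\le\log_2D$, call two distinct points of $\mathcal M_{j-1}$ *neighbors* if their distance is less than $2^j$. Let $\mathcal M_j$ be a maximal subset of $\mathcal M_{j-1}$ with no two neighbors. The last set is $D$-separated, and every pixel is within distance $D+\sum_j2^j\le3D$ of it.

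To compute $\mathcal M_j$, cover the offsets of norm less than $2^j$ by $16$ disjoint boxes of $2^{j-1}\times2^{j-1}$ pixels. A point has at most one neighbor in each box. Suppose that the points carry $\beta$-bit colors and that neighbors have different colors. Give $p$ a new color with one entry per box. The entry is blank if the box contains no neighbor. Otherwise it records the first index at which that neighbor's color differs from the color of $p$, together with the bit of $p$ at that index.

Neighbors $p,q$ receive different new colors. Indeed, if their entries agreed at the box in which $p$ sees $q$, their old colors would agree at an index where they differ. The new colors have $O(\log\beta)$ bits. Starting from the signatures, two such steps leave $(\log\log n)^{O(1)}$ possible colors. Now go through the colors in order, and let a point join $\mathcal M_j$ at its turn unless a neighbor has already joined.

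Over all scales there are $(\log\log n)^{O(1)}$ steps. Each gathers a window of radius $D$ and applies a constant-depth circuit of polylogarithmic size. By B.2, the total size, including the gathering of signatures, is $\sqrt{\log n}\,(\log\log n)^{O(1)}$. ∎

**Proof of Lemma 3.** Let $\mathcal B$ be the set of even functions $\varphi:\mathbb Z^2\to[0,2]$ that vanish for $|p|>R$ and are at least $1/2$ for $|p|\le R/3$. All the inputs belong to $\mathcal B$. Put $\varepsilon=10^{-5}$, and let $\Psi$ be the composition of $T$ layers

$$z\mapsto(Az-\varepsilon/T)_+ .$$

For $\varphi\ge0$, induction gives $A^T\varphi-\varepsilon\le\Psi\varphi\le A^T\varphi$.

*Confinement.* Put $V(p)=\frac\varepsilon{T\sigma^2}(1000R-p_1)_+^2$. The inequality $(y+v)_+^2\le y_+^2+2y_+v+v^2$ gives $AV\le V+\varepsilon/T$. Each layer of $\Psi$ therefore preserves the bound $z\le V$. Every $\varphi\in\mathcal B$ satisfies this bound, since $T\sigma^2\le3R^2$ and $999^2\varepsilon/3>2$. Hence all activations vanish for $p_1\ge1000R$. The other three directions are symmetric.

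*Restoring the shape.* The local central limit theorem (Lawler and Limic, 2010, Chapter 2) gives

$$\sup_p\big|4\pi R^2(A^T\mathbf 1_{\{0\}})(p)-e^{-|p|^2/4R^2}\big|\to0\qquad(R\to\infty).$$

For $\varphi\in\mathcal B$ define

$$\gamma(\varphi)=\frac1{4\pi R^2}\sum_q\varphi(q)e^{-|q|^2/4R^2}.$$

Then $\gamma(\varphi)\ge e^{-1/36}/72-o(1)\ge0.01$. Pair $q$ with $-q$ in the convolution, and use $1\le\cosh(p\cdot q/2R^2)\le e^{|p|^2/8R^2}$ for $|q|\le R$. For $R\ge R_0$ we obtain

$$\gamma(\varphi)e^{-|p|^2/4R^2}-2\varepsilon\le\Psi\varphi(p)\le\gamma(\varphi)e^{-|p|^2/8R^2}+\varepsilon .$$

Consequently $10\Psi\varphi/\gamma(\varphi)-9$ is at most $1.01$ everywhere, at least $0.7$ for $|p|\le R/3$, and at most $-0.16$ for $|p|>R$. Define the *cycle*

$$F_\varphi(z)=\big(10\Psi z/\gamma(\varphi)-9\big)_+ .$$

It has $T+1$ layers and excess $O(1)$. The expression inside the ReLU is $1000$-Lipschitz in $z$ for the sup norm. By the margins just computed, $F_\varphi(z)\in\mathcal B$ whenever $z$ is even and $\|z-\varphi\|_\infty\le10^{-4}$.

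*The block.* Put $\varphi^{(0)}=\mathbf 1_{\{|p|\le R\}}$ and $\varphi^{(j+1)}=F_{\varphi^{(j)}}(\varphi^{(j)})$. The block is the composition of the cycles $F_{\varphi^{(0)}},\dots,F_{\varphi^{(J-1)}}$, and its parameters do not depend on $t$. After $j<J$ cycles, the trajectory of $t\varphi^{(0)}$ is within $1000^j\eta\le10^{-4}$ of $\varphi^{(j)}$. It therefore lies in $\mathcal B$ after every cycle. This proves properties 1 and 2 and the bound $\varphi_t(0)\ge1/2$.

Every layer $F$ has nonnegative weights and a negative bias. It is thus monotone and satisfies $F(\lambda z)\ge\lambda F(z)$ for $\lambda\ge1$. Hence $\varphi_{t'}\ge(t'/t)\varphi_t$, and

$$\varphi_{t'}(0)-\varphi_t(0)\ge\frac{t'-t}{2t}\ge\frac{t'-t}4.\qquad∎$$

**Proof of Lemma 4.** Denote the determinant in the statement by $\Delta_t(i,j)$, so that $\Delta_0\ge1/n$. We compare it with a pair of noncolliding walks, in the spirit of Karlin and McGregor (1959). The Cauchy–Binet formula gives $\Delta_{t+1}=Q\Delta_t$, where, for $i<j$ and $i'<j'$,

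$$Q\big((i,j),(i',j')\big)=P(i,i')P(j,j')-P(i,j')P(j,i').$$

Both $i-i'$ and $j-j'$ lie between $i-j'$ and $j-i'$. If the second product is nonzero, it therefore equals the first, and so $Q\ge0$. Moreover, $Q=k^{-2}$ when both coordinates move by at most $r$ and either $j'>i+r$ or $i'<j-r$. It suffices to show that $Q^t\mathbf 1\ge n^{-C}$.

Regard $(i,j)$ as a point of the triangle $\{0<y_1<y_2<n+1\}$, and call its Euclidean distance from the boundary its *clearance*. The triangle has inradius at least $n/4$ and diameter at most $2n$. Let $d_0>4r$ be a large constant integer.

At most $3d_0$ moves of weight $k^{-2}$ achieve clearance $d_0$. To see this, consider the largest of the gaps $i$, $j-i$ and $n+1-j$. If it is the last, add $(0,r)$ a total of $2d_0$ times, and then add $(1,r)$ a total of $d_0$ times. If it is the first, use the mirrored moves. If it is the middle one, add $(1,-1)$ a total of $d_0$ times.

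Now start from clearance at least $d$, where $d_0\le d\le n/12$. Consider the segment that covers a fraction $12d/n$ of the way to the incenter. Its length is at most $24d$. Clearance is concave, so it is at least $d$ along the segment and at least $3d$ at its end.

With probability at least $c$, a walk with steps uniform on $U$ stays for $d^2$ steps within Euclidean distance $d/2$ of the point that traverses this segment at constant speed. This follows from Donsker's theorem and the positive Wiener measure of tubes around linear paths. A finite net of the rescaled endpoints makes $c$ and $d_0$ uniform. On this event the walk stays in the triangle with $j-i>2r$, where its transition probabilities equal $Q$. It ends with clearance at least $2d$.

Repeat with $d=d_0,2d_0,4d_0,\dots$. After $O(\log n)$ stages, all with $d\le2n^{3/4}$, at least $t$ steps have been made. Thus $Q^t\mathbf 1\ge k^{-6d_0}c^{O(\log n)}\ge n^{-C}$.

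Since $0\le\chi_t\le\zeta_t\le1$, we have $\Delta_t(i,j)\le\zeta_t(i)\zeta_t(j)$, which gives the lower bound on $\zeta_t$. Finally, $\zeta_t$ is symmetric about $(n+1)/2$. Extending it by zero, we have

$$k\big(\zeta_{t+1}(i+1)-\zeta_{t+1}(i)\big)=\zeta_t(i+1+r)-\zeta_t(i-r).$$

By induction the right side is nonnegative for $1\le i\le n/2$. ∎

## F Proof of Theorem 4

Let $\epsilon_i$ be independent uniform signs. We use two standard facts.

- For a class $\mathcal H$ of $[0,1]$-valued functions and $m$ independent, identically distributed samples $X_i$, the following holds with probability at least $1-\delta$. Every expectation exceeds its sample mean by at most $\frac2m\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_ih(X_i)+\sqrt{\log(1/\delta)/2m}$ (Mohri et al., 2018, Theorem 3.3).
- If $\Phi$ is convex and increasing, and the $\psi_i$ are 1-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\Phi(\sup_y\sum_i\epsilon_i\psi_i(y_i))\le\mathbb E\Phi(\sup_y\sum_i\epsilon_iy_i)$ for any bounded set of vectors $y$ (Ledoux and Talagrand, 1991, proof of Theorem 4.12).

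**Lemma 5.** *Fix $X_1,\dots,X_m\in\{0,1\}^{\mathbb Z^2}$. Let $F$ range over the outputs at the origin of depth-$L$ networks on $\mathbb Z^2$ with gain at most $\bar g$. Then*

$$\mathbb E\sup_F\Big|\sum_i\epsilon_i\big(F(X_i)-F(0)\big)\Big|\le\bar g\big(L+C\sqrt{mL\log(2m)}\big).$$

**Proof of Theorem 4.** At each pixel whose receptive field lies in $G$, the network applies the same function $F$ to the window of radius $rL$. The other pixels form a fraction at most $4rL/n$ of the image.

The training image contains $m=\lfloor n/(2rL+1)\rfloor^2\ge cn^2/L^2$ disjoint such windows $X_i$, and $m\ge L$. These windows are independent and uniform. An interpolant satisfies $F(X_i)=X_i(0)$ for all $i$, and hence $|F(0)|\le\bar g+1$ by (3).

Consider the fixed class of all $F$ with gain at most $\bar g$ and $|F(0)|\le\bar g+1$. Apply the first fact, with $\delta=1/n$, to the losses $|[F(X)]-X(0)|$. The second fact removes the loss function from the Rademacher average. The offsets $F(0)$ contribute $O(\bar g/\sqrt m)$, and Lemma 5 bounds the rest. Every interpolant thus has expected loss at most $C\bar g\sqrt{L\log n/m}$. Substituting the bound on $m$ and adding the boundary pixels proves the theorem. ∎

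**Proof of Lemma 5.** Networks of gain zero contribute nothing. For the others, put

$$z_\ell(X)(p)=\frac{h_\ell(X)(p)-h_\ell(0)(p)}{g_\ell},\qquad V_\ell(p)=\sup_\theta\Big|\sum_i\epsilon_iz_\ell(X_i)(p)\Big|.$$

By (2), $|z_\ell|\le1$. Let $\mathsf P_i=K^{-1/2}(z_{\ell-1}(X_i)(p+u))_{u\in U}$, so that $|\mathsf P_i|\le1$. Channel $j$ of $z_\ell(X_i)(p)$ has the form $\psi_{t_j}(\langle w_j,\mathsf P_i\rangle)$, where

$$\psi_t(y)=(y+t)_+-t_+,\qquad\sum_j|w_j|^2=1,$$

and $t_j$ does not depend on $i$. Since $\psi_t(\beta y)=\beta\psi_{t/\beta}(y)$ for $\beta>0$,

$$V_\ell(p)\le\sup_{\theta,\ |w|=1,\ t}\Big|\sum_i\epsilon_i\psi_t(\langle w,\mathsf P_i\rangle)\Big| .$$

The arguments of $\psi_t$ lie in $[-1,1]$, so we may restrict $t$ to $[-1,1]$. The value $t=1$ covers the linear last layer. As $\psi_t$ is 1-Lipschitz in $t$, rounding $t$ to a multiple of $1/m$ changes the sum by at most $1$.

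Fix $\lambda>0$. Sum over the $2m+1$ values of $t$ and the two signs, and apply the second fact with $\Phi(y)=e^{\lambda y}$. Since $|\sum_i\epsilon_i\mathsf P_i|\le\max_{u\in U}V_{\ell-1}(p+u)$, we get

$$\mathbb Ee^{\lambda V_\ell(p)}\le2(2m+1)Ke^\lambda\max_{u\in U}\mathbb Ee^{\lambda V_{\ell-1}(p+u)} .$$

Also $\mathbb Ee^{\lambda V_0(p)}\le2e^{\lambda^2m/2}$. Iterating and using Jensen's inequality gives

$$\mathbb EV_L(0)\le L+\frac{(L+1)\log\big(2(2m+1)K\big)}\lambda+\frac{\lambda m}2 .$$

Optimize over $\lambda$ and multiply by $\bar g$. ∎
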